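\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bz}{\boldsymbol{\zeta}}
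\newcommand{\bL}{\boldsymbol{\Lambda}}

\title{Side Information and the Limits of Propagation of Chaos\\ for Graphon Quantum Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ finite-dimensional quantum particles that interact on a dense graph under diffusive measurement, starting from a correlated state whose small marginals are close to tensor powers of a state $\rho_0$. We determine all possible limits in law of the conditional state of a typical particle, on any countable set of times. Each limit is a graphon filter in which $\rho_0$ is replaced by a state-valued martingale with mean $\rho_0$. If the measured quadrature is not a scalar, every such martingale is produced by pure $N$-particle states. As a result, chaos propagates from all such initial states if and only if $\rho_0$ is pure or the quadrature is a scalar. For invertible $\rho_0$, a non-scalar quadrature and small $\theta>0$, we also show that factorization up to $e^{-\theta N}$ on every set of $\theta N$ particles guarantees the graphon approximation for a time of order $\theta$, and no longer.
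\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

An observer who monitors $N$ quantum particles has to update a density matrix whose size is exponential in $N$. Mean-field filtering replaces this matrix by $N$ small ones, each updated from a single measurement record. The replacement is meant to be justified by propagation of chaos: if small groups of particles are nearly independent at the start, they should remain so. Without observation, this principle is very robust. With observation it is less clear, because the conditional state of one particle depends on all $N$ records, and these may reveal correlations that no small group displays.

We work with the model of Amini, Amini, Chalal and Guo \cite{AACG}. The particles occupy the vertices of a weighted graph $(\xi_{pq})$, and their conditional state solves the Belavkin equation
\begin{align}\label{eq:N}
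\dd\brho_t&=-\ii[\mathbf H^N,\brho_t]\dd t+\sum_{p=1}^N\Big(L_p\brho_tL_p^\dagger-\tfrac12\{L_p^\dagger L_p,\brho_t\}\Big)\dd t\nonumber\\
&\quad+\sqrt\eta\sum_{p=1}^N\Big(L_p\brho_t+\brho_tL_p^\dagger-\tr(K_p\brho_t)\brho_t\Big)\dd W^p_t .
\end{align}
Here $\mathbf H^N=\sum_p\tilde H_p+\frac1N\sum_{p<q}\xi_{pq}A_{pq}$, the measured quadrature is $K=L+L^\dagger$, and the records are $\dd Y^p_t=\dd W^p_t+\sqrt\eta\tr(K_p\brho_t)\dd t$. When the graphs converge to a graphon $w$, the limit proposed in \cite{AACG} is
\begin{align}\label{eq:graphon}
\dd\gamma_{t,u}&=-\ii[\tilde H+h_{t,u},\gamma_{t,u}]\dd t+\Big(L\gamma_{t,u}L^\dagger-\tfrac12\{L^\dagger L,\gamma_{t,u}\}\Big)\dd t\nonumber\\
&\quad+\sqrt\eta\Big(L\gamma_{t,u}+\gamma_{t,u}L^\dagger-\tr(K\gamma_{t,u})\gamma_{t,u}\Big)\dd W^u_t,\qquad u\in[0,1],
\end{align}
with $\gamma_{0,u}=\rho_0$ and $h_{t,u}=\int_0^1w(u,v)A^{\E[\gamma_{t,v}]}\dd v$.

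The convergence theorem of \cite[Section 5]{AACG} concerns block graphons, $\eta=1$, and pure $N$-particle states that are symmetric in law within each block. Its initial error involves only one-particle marginals, and it can tend to zero only when $\rho_0$ is pure. The application in \cite[Section 6]{AACG}, on the other hand, starts from the maximally mixed qubit. We ask how far a theorem based on initial marginals can be extended to mixed $\rho_0$, and what the limit is when it cannot.

\paragraph*{Primary contributions.}
Throughout, the one-particle space is finite-dimensional, there is no feedback, $\eta\in(0,1]$ is arbitrary, and the graphs converge in cut norm to an arbitrary graphon. Limits of conditional states are taken in law on an arbitrary countable set of times. We call the initial states \emph{chaotic} if their two-particle marginals converge to $\rho_0^{\otimes2}$ on average over pairs.

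We first determine all the limits. Let $\Gamma_t$ be the random map that sends an initial state to the solution of the one-particle filter, for a given record and the mean field of \eqref{eq:graphon}. The graphon filter is $\Gamma_t(\rho_0)$. Theorem~\ref{thm:limits} shows that every limit obtained from chaotic initial states has the form
\[
\Gamma_t(\sigma_t),\qquad (\sigma_t)\text{ a martingale of density matrices with mean }\rho_0 .
\]
The martingale represents what the other records reveal about the initial state of the particle. Our main result, Theorem~\ref{thm:real}, is the converse: if $K$ is not a scalar, then \emph{every} such martingale occurs, and it occurs for pure $N$-particle states. If the martingale does not depend on the label $u$, the wave functions can be taken symmetric in law. If $\rho_0$ is invertible, they can be made asymptotically product on every set of $k_N$ particles, for any prescribed $k_N=o(N)$.

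This gives a dichotomy (Theorem~\ref{thm:dich}). The graphon filter is correct for all chaotic initial states if and only if $\rho_0$ is pure or $K$ is a scalar. In the second case the records carry no information about the state. So, whenever $K$ is not a scalar, the restriction to pure $\rho_0$ cannot be removed from a convergence theorem based on such marginals.

We then ask what is gained by controlling marginals of linear size. Suppose that every marginal on at most $\theta N$ particles is within $e^{-\theta N}$ of the product state. Theorem~\ref{thm:time} shows that the graphon filter is correct up to a time $c\theta$. For invertible $\rho_0$, non-scalar $K$ and small $\theta$, it also shows that from time $C\theta$ on, the error can exceed a constant independent of $\theta$.

Finally, we treat the uncontrolled Ising model of \cite{AACG}. There, asymptotic factorization on all sets of $\theta N$ particles, with no rate, guarantees validity up to a time equivalent to $\frac12\log\frac1{1-\theta}$ as $\theta\to1$, and this is sharp (Proposition~\ref{prop:ising}).

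\paragraph*{Related literature.}
Mean-field Belavkin equations were derived by Kolokoltsov \cite{K21,K22}; see the survey \cite{K26}, and \cite{BGH,Kar} for infinite-dimensional models and for fluctuations. The closest result is due to Guo \cite[Theorems 2.3 and 2.4]{Guo}. On the complete graph and in finite dimension, he proves propagation of chaos for any $\rho_0$, $L$ and $\eta$ in two situations: the whole initial state approaches $\rho_0^{\otimes N}$ in trace norm, or it is chaotic and commutes with all permutations. His Remark 2.5(2) shows that, without symmetry, control of the first few particles does not suffice. In that example most particles are in a different state, so the mean field itself is wrong. In our examples all small marginals and the mean field are right. They show that exact permutation invariance in his Theorem 2.4 cannot be weakened to invariance in law.

The construction borrows from information theory. We use superposition codes \cite{Cover} and the soft covering argument of Wyner \cite{Wyner} and Han and Verd\'u \cite{HV}. On the classical Gaussian channel, it is known that the estimation error of a good code equals that of independent inputs below a threshold and then drops \cite{MGS}, and that superposition codes give several such transitions \cite{BS}. Here the channel is an interacting quantum system, and we identify the law of the whole conditional state. The interaction is handled by a version of the cavity idea \cite{MPV}. We also use Gaussian wave functions with prescribed covariance, as in \cite{GLTZ}, and the commutator expansion of Spohn \cite{Spohn}.

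\paragraph*{Organization.}
Section~\ref{sec:pre} collects facts on linear filters and mean fields. Section~\ref{sec:part} proves the cavity estimate. Section~\ref{sec:side} introduces the limiting systems, and Section~\ref{sec:real} realizes them. Section~\ref{sec:chaos} contains the dichotomy and the time of validity. Section~\ref{sec:app} treats the Ising model and Section~\ref{sec:conc} lists what remains open. Appendix~\ref{app:pure} passes from mixed to pure initial states.

\paragraph*{Some notations and facts.}
We fix $T>0$ and $\HH=\mathbb C^d$ with $d\ge2$, and write $\cS$ for the set of density matrices on $\HH$. The operators $\tilde H$ and $L$ act on $\HH$, and $\tilde H$ is Hermitian. The operator $A$ on $\HH\otimes\HH$ is Hermitian and commutes with the exchange of the factors. We set $A^\rho=\tr_2(A(\one\otimes\rho))$. Diagonalizing a real symmetric tensor gives a finite sum
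\[
A=\sum_a\varepsilon_aB^a\otimes B^a,\qquad \varepsilon_a=\pm1,\quad B^a\text{ Hermitian}.
\]
The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. An operator $O$ acting on the $p$-th factor is written $O_p$. The partial trace of $X$ onto the factors in $S$ is $X|_S$. We put $I=[0,1]$ and $I_p=(\frac{p-1}N,\frac pN]$. From Section~\ref{sec:pre} on, unnumbered constants $C$ depend only on $d,T,\tilde H,L,A$.

For a nonzero positive operator $a$ let $\nn(a)=a/\tr a$. The triangle inequality gives
\begin{equation}\label{eq:norm}
\tr(a)\,\|\nn(a)-\nn(b)\|_1\le2\|a-b\|_1 .
\end{equation}

\section{Preliminaries}\label{sec:pre}

\subsection{Linear quantum filtering}
Consider a finite-dimensional system with a continuous Hamiltonian $H_t$ and measurement operators $L_q$. Set
\[
\mathcal L_tX=-\ii[H_t,X]+\sum_q\big(L_qXL_q^\dagger-\tfrac12\{L_q^\dagger L_q,X\}\big),\qquad \mathcal R_qX=\sqrt\eta\,(L_qX+XL_q^\dagger).
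\]
Let the $Y^q$ be independent Wiener processes under a measure $\QQ$. Auxiliary random variables are always independent of $Y$ under $\QQ$, and $\EQ$ averages over them too. The propagator is the solution of
\[
\dd\Lambda_t=\mathcal L_t\Lambda_t\,\dd t+\sum_q\mathcal R_q\Lambda_t\,\dd Y_t^q,\qquad\Lambda_0=\mathrm{id}.
\]
We use the following standard facts \cite[Chapters 3--5]{BG}.
\begin{itemize}
\item $\Lambda_t$ is almost surely invertible. The map $\Lambda_{t,s}=\Lambda_t\Lambda_s^{-1}$ is completely positive and independent of $Y_{[0,s]}$. Its mean is the trace-preserving evolution generated by $\mathcal L$.
\item For a state $\rho$, the process $\ell_t=\tr\Lambda_t\rho$ is a strictly positive martingale. Put $\rho_t=\nn(\Lambda_t\rho)$. Under $\ell_T\cdot\QQ$, the processes $W_t^q=Y_t^q-\sqrt\eta\int_0^t\tr(K_q\rho_s)\dd s$ are independent Wiener processes, $\rho_t$ solves the Belavkin equation, and
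\begin{equation}\label{eq:log}
\log\ell_t=\sqrt\eta\sum_q\int_0^t\tr(K_q\rho_s)\,\dd W_s^q+\frac\eta2\sum_q\int_0^t\big(\tr K_q\rho_s\big)^2\dd s .
\end{equation}
\end{itemize}
Splitting into positive and negative parts shows that
\begin{equation}\label{eq:contr}
\EQ\|\Lambda_{t,s}X\|_1\le\EQ\|X\|_1\qquad\text{for Hermitian $X$ independent of $\Lambda_{t,s}$.}
\end{equation}
Let $\Lambda'$ have the same measurement operators and the Hamiltonian $H_t-D_t$. Variation of constants gives $\Lambda_t\rho-\Lambda_t'\rho=-\ii\int_0^t\Lambda'_{t,s}[D_s,\Lambda_s\rho]\dd s$. For $a\ge0$ we have $\|[D,a]\|_1\le2(\tr D^2a)^{1/2}(\tr a)^{1/2}$. Hence, by \eqref{eq:contr} and the Cauchy--Schwarz inequality, any state $\rho$, possibly random, satisfies
\begin{equation}\label{eq:duh}
\EQ\|\Lambda_t\rho-\Lambda'_t\rho\|_1\le2\int_0^t\Big(\tr\big(D_s^2\,\EQ[\Lambda_s\rho]\big)\Big)^{1/2}\dd s .
\end{equation}

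\subsection{Graphon mean fields}
A graphon is a symmetric measurable map $w:I^2\to I$. The cut norm of a kernel is $\|w\|_\square=\sup_{J,J'}|\int_{J\times J'}w|$. By \cite[Lemma 8.11]{Lov},
\begin{equation}\label{eq:cut}
\int_I\Big|\int_I(w-w')(u,v)\phi(v)\dd v\Big|\dd u\le4\|w-w'\|_\square\qquad\text{for }\phi:I\to[-1,1].
\end{equation}

For a continuous path $h$ of Hermitian matrices, let $\Lambda^h$ be the one-particle propagator with Hamiltonian $\tilde H+h_t$, and let $\Gamma^h_t(\sigma)=\nn(\Lambda^h_t\sigma)$. The map $\Gamma_t^h$ is injective on $\cS$. By \eqref{eq:contr} and \eqref{eq:duh},
\begin{equation}\label{eq:lip}
\EQ\|\Lambda^h_t\sigma-\Lambda_t^{h'}\sigma'\|_1\le\|\sigma-\sigma'\|_1+2\int_0^t\|h_s-h_s'\|\dd s .
\end{equation}
The \emph{field} of $(w,\rho_0)$ is the family of paths $h_u=(h_{t,u})_{t\le T}$ that solves
\[
h_{t,u}=\int_Iw(u,v)A^{m_{t,v}}\dd v,\qquad m_{t,u}=\EQ[\Lambda_t^{h_u}\rho_0].
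\]
It exists and is unique by Picard iteration using \eqref{eq:lip}; see also \cite[Section 4]{AACG}. The solution of \eqref{eq:graphon} is $\Gamma_t^{h_u}(\rho_0)$ under $\tr(\Lambda_T^{h_u}\rho_0)\cdot\QQ$. All the paths $h_u$, for all $w$ and $\rho_0$, are bounded by $\|A\|$ and have a common Lipschitz constant. They therefore lie in a fixed convex set $\cK$ that is compact for the uniform norm.

\begin{lemma}\label{lem:cont}
Let $\|w_n-w\|_\square\to0$ and $\rho_0^n\to\rho_0$, with fields $h^n$ and $h$. Let $\mathcal X$ be a compact metric space, and let $\pi_n\to\pi$ be probability measures on $I\times\mathcal X$ whose first marginals are uniform. Then, for every continuous $G$ on $I\times\cK\times\mathcal X$,
\[
\int G(u,h^n_u,x)\,\pi_n(\dd u,\dd x)\longrightarrow\int G(u,h_u,x)\,\pi(\dd u,\dd x).
\]
\end{lemma}

\begin{proof}
Set $a_n(t)=\int_I\|h^n_{t,u}-h_{t,u}\|\dd u$. By \eqref{eq:lip}, and \eqref{eq:cut} applied to each matrix entry,
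\[
a_n(t)\le C\Big(\|w_n-w\|_\square+\|\rho^n_0-\rho_0\|_1+\int_0^ta_n(s)\dd s\Big).
\]
Gr\"onwall's lemma gives $\sup_ta_n(t)\to0$. The $L^1$ and uniform topologies agree on $\cK$, so $h_u^n\to h_u$ in Lebesgue measure. The map $u\mapsto h_u$ is also a limit in measure of continuous $\cK$-valued maps. Since $G$ is uniformly continuous and the first marginals are fixed, we may replace both $h^n$ and $h$ by one such map, at an arbitrarily small cost. Weak convergence then applies.
\end{proof}

\section{Observed particles with chaotic initial states}\label{sec:part}

The following assumption is in force from now on.

\begin{assumption}
The weights $\xi_{pq}=\xi_{qp}\in[0,1]$ are deterministic and $\xi_{pp}=0$. The step kernels $w^N$, equal to $\xi_{pq}$ on $I_p\times I_q$, converge in cut norm to a graphon $w$.
\end{assumption}

Let $\bL_t$ be the propagator of \eqref{eq:N}. For an initial state $\brho$ on $\HH^{\otimes N}$, put
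\[
\ell_t(\brho)=\tr\bL_t\brho,\qquad F_{t,p}\brho=(\bL_t\brho)|_{\{p\}},\qquad\rho_{t,p}(\brho)=\nn(F_{t,p}\brho).
\]
The physical law is $\PP=\ell_T(\brho)\cdot\QQ$, and $\rho_{t,p}=\rho_{t,p}(\brho)$ is the state of particle $p$ given all the records. If $\brho$ is random, the observer knows its value, and $\PP$ is the joint law of $\brho$ and $Y$.

The field of $(w^N,\rho_0)$ is constant on each $I_p$. We write $h_p$ and $m_{t,p}$ for the values of the field and of the mean state there. We write $\Lambda^p,\Gamma^p$ for $\Lambda^{h_p},\Gamma^{h_p}$ driven by $Y^p$. The error of the graphon approximation is
\[
e_N(t)=\frac1N\sum_{p}\E_\PP\big\|\rho_{t,p}-\Gamma_t^p(\rho_0)\big\|_1 .
\]

\begin{definition}
A sequence of states $\brho^N$ is \emph{$\rho_0$-chaotic} if
\[
\chi(\brho^N):=\frac1{N^2}\sum_{p\ne q}\big\|\brho^N|_{\{p,q\}}-\rho_0^{\otimes2}\big\|_1\longrightarrow0 .
\]
A state $\brho$ is \emph{$\rho_0$-chaotic of order $k$} if $\|\brho|_S-\rho_0^{\otimes S}\|_1\le e^{-k}$ for every $S$ with $|S|\le k$.
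\end{definition}

States of order $k_N\to\infty$ form a chaotic sequence. Also $\frac1N\sum_p\|\brho|_{\{p\}}-\rho_0\|_1\le2\chi(\brho)$ for $N\ge2$.

Set $\bar B^a_p=B_p^a-\tr(B^am_{t,p})$, which depends on $t$. Up to a scalar,
\[
\mathbf H^N=\sum_p(\tilde H+h_{t,p})_p+V_t,\qquad V_t=\frac1N\sum_{p<q}\xi_{pq}\sum_a\varepsilon_a\bar B_p^a\bar B_q^a .
\]
For a set $S$ of particles, delete from $V_t$ the pairs that meet $S$. The resulting propagator factorizes as
\[
\bL^S_t=\Big(\bigotimes_{p\in S}\Lambda_t^p\Big)\otimes\bL'_t ,
\]
where $\bL'$ acts on the other particles and depends only on their records.

\begin{lemma}[Cavity estimate]\label{lem:cav}
Let $\brho$ be a possibly random state of the $N$ particles and of a finite-dimensional ancilla, on which the dynamics acts trivially. Let $\bar\brho$ be the marginal of $\EQ\brho$ on the particles. For all $S$ and $t\le T$,
\[
\EQ\|\bL_t\brho-\bL_t^S\brho\|_1\le C|S|\sqrt{\chi(\bar\brho)+1/N}.
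\]
\end{lemma}

\begin{proof}
Let $\bar\brho_t=\EQ[\bL_t\bar\brho]$. Let $\mathcal Z_t$ be the set of operators $Z=\frac1N\sum_qX_q$, where $X_q$ is Hermitian, acts on the $q$-th factor, and satisfies $\|X_q\|\le1$ and $\tr(X_qm_{t,q})=0$. The matrices may differ from site to site. Put
\[
v(t)=\sup_{Z\in\mathcal Z_t}\tr(Z^2\bar\brho_t)=\sup_{Z\in\mathcal Z_t}\|Z\bar\brho_t^{1/2}\|_2^2 .
\]
Expanding the square gives $v(0)\le\chi(\bar\brho)+1/N$.

Fix $Z\in\mathcal Z_t$. Let $\mathcal L_{s,q}$ be the one-particle generator with field $h_q$, and solve $\partial_sX_q(s)=-\mathcal L^*_{s,q}X_q(s)$ backward from $X_q(t)=X_q$. This evolution is positive and unital, and it is dual to that of $m_{s,q}$. Hence $Z_s=\frac1N\sum_qX_q(s)$ belongs to $\mathcal Z_s$. Using $\mathcal L^*(X^2)-\{X,\mathcal L^*X\}=[X,L]^\dagger[X,L]$, we find
\[
\frac{\dd}{\dd s}\tr(Z_s^2\bar\brho_s)=\frac1{N^2}\sum_q\tr\big([X_q(s),L_q]^\dagger[X_q(s),L_q]\bar\brho_s\big)+\tr\big(\{\ii[V_s,Z_s],Z_s\}\bar\brho_s\big).
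\]
The first term is at most $C/N$. For the second, note that
\[
[V_s,Z_s]=\frac1N\sum_q\sum_a\varepsilon_a[B^a_q,X_q(s)]\Big(\frac1N\sum_r\xi_{qr}\bar B^a_r\Big).
\]
Each operator in parentheses is a bounded multiple of an element of $\mathcal Z_s$. Thus $\|[V_s,Z_s]\bar\brho_s^{1/2}\|_2\le C\sqrt{v(s)}$, and the second term is at most $Cv(s)$. Integrating, taking the supremum over $Z$ and applying Gr\"onwall's lemma gives $v(t)\le C(\chi(\bar\brho)+1/N)$.

The part of $V_s$ that was deleted is
\[
D_s=\sum_{p\in S}\sum_a\varepsilon_a\bar B_p^a\Big(\frac1N\sum_qc_{pq}\bar B^a_q\Big),
\]
with $c_{pq}=\xi_{pq}$ for $q\notin S$ and $c_{pq}=\xi_{pq}/2$ for $q\in S$. As before, $\|D_s\bar\brho_s^{1/2}\|_2\le C|S|\sqrt{v(s)}$. The lemma follows from \eqref{eq:duh}.
\end{proof}

The case $S=\{p\}$ will be used several times. For deterministic $\brho$, define
\[
\varsigma^p_t=\big((\mathrm{id}\otimes\bL'_t)\brho\big)\big|_{\{p\}} .
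\]
This process of positive matrices starts at $\brho|_{\{p\}}$ and is independent of $Y^p$. It is a $\QQ$-martingale, because the mean of $\bL'_{t,s}$ preserves the trace. With $\delta_N=\sqrt{\chi(\brho)+1/N}$, Lemma~\ref{lem:cav} gives
\begin{equation}\label{eq:cav1}
\EQ\|F_{t,p}\brho-\Lambda^p_t\varsigma_t^p\|_1\le C\delta_N .
\end{equation}
By \eqref{eq:norm} and \eqref{eq:contr}, for any scalar $c>0$ that depends only on the other records,
\begin{equation}\label{eq:cav2}
\E_\PP\|\rho_{t,p}-\Gamma_t^p(\rho_0)\|_1\le C\delta_N+2\,\EQ\|\varsigma_t^p-c\rho_0\|_1 .
\end{equation}

\section{Graphon filtering systems with side information}\label{sec:side}

Fix a countable set $\TT\subset(0,T]$ containing $T$. It may be dense. The space $\cS^\TT$ carries the product topology.

\begin{definition}[Side information]
Let $\Pi(\rho_0)$ be the set of laws $\pi$ of pairs $(U,(\sigma_t)_{t\in\TT})\in I\times\cS^\TT$ such that $U$ is uniform, $\sigma$ is a martingale for the filtration generated by $U$ and $\sigma$, and $\E[\sigma_t\mid U]=\rho_0$. Let $h$ be the field of $(w,\rho_0)$. For $\pi\in\Pi(\rho_0)$ set
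\[
\PP^\pi=\tr\big(\Lambda_T^{h_U}\sigma_T\big)\cdot(\pi\otimes\QQ),\qquad\gamma_t^\sigma=\Gamma_t^{h_U}(\sigma_t),\qquad\gamma_t=\Gamma_t^{h_U}(\rho_0).
\]
We denote by $\mu^\pi$ the law of $(U,Y,(\gamma^\sigma_t)_{t\in\TT})$ under $\PP^\pi$.
\end{definition}

The choice $\sigma\equiv\rho_0$ gives \eqref{eq:graphon}. The law of $(U,Y)$ under $\PP^\pi$ is the same for all $\pi$, and Bayes' formula gives
\begin{equation}\label{eq:bayes}
\E^\pi[\gamma_t^\sigma\mid U,Y_{[0,t]}]=\gamma_t .
\end{equation}
So side information changes neither the law of a single record nor the mean field.

For the particle system, define the empirical measure and its mean,
\[
\hat\mu_N=\frac1N\sum_p\delta_{(p/N,\,Y^p,\,(\rho_{t,p})_{t\in\TT})},\qquad\mu_N=\E_\PP\hat\mu_N .
\]
These are measures on $I\times\mathcal C([0,T],\mathbb R)\times\cS^\TT$. A \emph{test function} is a bounded Lipschitz function on this space that involves finitely many of the $\cS$-coordinates. Test functions determine weak convergence. For such an $f$, put
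\[
G_f(u,h,\sigma)=\EQ\Big[\tr(\Lambda^h_T\sigma_T)\,f\big(u,Y,(\Gamma^h_t(\sigma_t))_{t\in\TT}\big)\Big].
\]
This function is continuous by \eqref{eq:lip}, and $\mu^\pi(f)=\int G_f(u,h_u,\sigma)\dd\pi$.

\begin{theorem}[Limit points]\label{thm:limits}
If $(\brho^N)$ is $\rho_0$-chaotic, then every subsequence of $(\mu_N)$ has a further subsequence that converges to $\mu^\pi$ for some $\pi\in\Pi(\rho_0)$.
\end{theorem}

\begin{proof}
Put $\sigma_t^p=\nn(\varsigma_t^p)$ and $\QQ^p=\tr(\varsigma^p_T)\cdot\QQ$. Under $\QQ^p$, the process $\sigma^p$ is a martingale with mean $\brho^N|_{\{p\}}$, and $Y^p$ is an independent Wiener process. By \eqref{eq:cav1} and \eqref{eq:norm},
\[
\E_\PP\|\rho_{t,p}-\Gamma_t^p(\sigma_t^p)\|_1\le C\delta_N,\qquad\EQ\big|\ell_T(\brho^N)-\tr(\varsigma_T^p)\tr(\Lambda_T^p\sigma_T^p)\big|\le C\delta_N .
\]
Let $\pi_N$ be the law under which $U$ is uniform and, given $U\in I_p$, the process $\sigma$ has the $\QQ^p$-law of $\sigma^p$. Let $h^N$ be the field of $(w^N,\rho_0)$. The two estimates give
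\[
\mu_N(f)=\int G_f(u,h_u^N,\sigma)\,\dd\pi_N+o(1)
\]
for every test function $f$. By compactness, we may assume $\pi_N\to\pi$.

The identities $\E[(\sigma_t-\sigma_s)\phi(U,\sigma_{r_1},\dots,\sigma_{r_j})]=0$, for continuous $\phi$ and $r_i\le s\le t$, pass to the limit. Moreover,
\[
\Big\|\int(\sigma_t-\rho_0)\phi(u)\,\dd\pi_N\Big\|_1\le2\|\phi\|_\infty\,\chi(\brho^N)\longrightarrow0 .
\]
Hence $\pi\in\Pi(\rho_0)$, and Lemma~\ref{lem:cont} gives $\mu_N(f)\to\mu^\pi(f)$.
\end{proof}

Any nontrivial side information produces an error of order one.

\begin{lemma}\label{lem:gap}
Let $(\brho^N)$ be $\rho_0$-chaotic and suppose $\mu_N\to\mu^\pi$. For $t\in\TT$,
\[
\liminf_Ne_N(t)\ge\tfrac12\,\E^\pi\|\gamma_t^\sigma-\gamma_t\|_2^2 .
\]
The right side is positive unless $\sigma_t=\rho_0$ almost surely.
\end{lemma}

\begin{proof}
We have $\frac1N\sum_p\E_\PP\tr\rho_{t,p}^2\to\E^\pi\tr[(\gamma_t^\sigma)^2]$. Take the trace in \eqref{eq:cav1} at time $T$ and integrate out the other records. This shows that the law of $Y^p$ is within $C\delta_N+\|\brho^N|_{\{p\}}-\rho_0\|_1$ of $\tr(\Lambda^p_T\rho_0)\cdot\QQ$ in total variation. Lemma~\ref{lem:cont} then gives $\frac1N\sum_p\E_\PP\tr[\Gamma_t^p(\rho_0)^2]\to\E^\pi\tr\gamma_t^2$. By \eqref{eq:bayes}, the two limits differ by $\E^\pi\|\gamma_t^\sigma-\gamma_t\|_2^2$. Now use $|\tr a^2-\tr b^2|\le2\|a-b\|_1$ on $\cS$. The last claim follows from the injectivity of $\Gamma_t^h$.
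\end{proof}

This proof compares mean purities only. The same lower bound therefore holds for every coupling of the particles with solutions of \eqref{eq:graphon}, including the coupling through the processes $W^p$ used in \cite{AACG,Guo}.

\section{Realization of all limiting systems}\label{sec:real}

\begin{theorem}[Realization]\label{thm:real}
Suppose that $K$ is not a multiple of $\one$. Let $\rho_0\in\cS$ and $\pi\in\Pi(\rho_0)$. There are pure states $\brho^N$, which for large $N$ are $\rho_0$-chaotic of order $k_N\to\infty$, such that $\hat\mu_N\to\mu^\pi$ in probability. Moreover:
\begin{enumerate}
\item[(i)] If $\rho_0$ is invertible, $k_N$ can be any prescribed sequence with $k_N\to\infty$ and $k_N=o(N)$.
\item[(ii)] If $\sigma$ is independent of $U$ under $\pi$, the same conclusions hold for random wave functions whose laws are invariant under all permutations of the particles. The order is then $k_N$ almost surely.
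\end{enumerate}
\end{theorem}

We first treat martingales with finitely many steps. Each step is hidden in one layer of a random code, and the rate of that layer determines when the records can decode it.

\subsection{Information carried by the records}

A \emph{step law} is an element of $\Pi(\rho_0)$ of the following form. There are times $0<\tau_1<\dots<\tau_n<T$ outside $\TT$, and states $\zeta_0=\rho_0,\zeta_1,\dots,\zeta_n$ that form a martingale given $U$, such that
\[
\sigma_t=\zeta_{j(t)},\qquad j(t)=\#\{i:\tau_i<t\}.
\]
We keep all the $\zeta_i$ as random variables under $\PP^\pi$, and define
\[
J_i(t)=\frac\eta2\int_0^t\E^\pi\Big[\big(\tr K\Gamma_s^{h_U}(\zeta_i)\big)^2\Big]\dd s,\qquad\cI_i=J_i-J_{i-1}.
\]
As in \eqref{eq:bayes}, $\Gamma_s^{h_U}(\zeta_{i-1})$ is the conditional mean of $\Gamma_s^{h_U}(\zeta_i)$ given $U,\zeta_0,\dots,\zeta_{i-1}$ and $Y_{[0,s]}$. Hence
\begin{equation}\label{eq:I}
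\cI_i(t)=\frac\eta2\int_0^t\E^\pi\Big[\big(\tr K\Gamma_s^{h_U}(\zeta_i)-\tr K\Gamma_s^{h_U}(\zeta_{i-1})\big)^2\Big]\dd s .
\end{equation}
These functions do not depend on the times $\tau_i$.

\begin{lemma}\label{lem:strict}
Suppose that $K$ is not a scalar. Suppose that, given $U,\zeta_0,\dots,\zeta_{i-1}$, the state $\zeta_i$ has a density on the affine space of Hermitian matrices of trace one. Then $\inf_{[0,T]}\cI_i'>0$.
\end{lemma}

\begin{proof}
Fix $s$ and work under $\pi\otimes\QQ$, which is equivalent to $\PP^\pi$. Condition on $U$, $Y$ and $\zeta_0,\dots,\zeta_{i-1}$, and let $c=\tr K\Gamma_s^{h_U}(\zeta_{i-1})$. The linear form $X\mapsto\tr((K-c)\Lambda^{h_U}_sX)$ is nonzero, since $K\ne c\one$ and $\Lambda^{h_U}_s$ is invertible. Hermitian matrices of trace one span all matrices, so the form vanishes only on a null subset of that affine space. Thus the integrand in \eqref{eq:I} is positive for every $s\in[0,T]$. It is continuous in $s$ by dominated convergence.
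\end{proof}

For each $p$, independently, draw $(\zeta_{i,p})_{i\le n}$ from the law of $(\zeta_i)_{i\le n}$ given the event $\{U\in I_p\}$. The product states $\bz_i=\bigotimes_p\zeta_{i,p}$ form a martingale with $\bz_0=\rho_0^{\otimes N}$. Let $\PP^*=\ell_T(\bz_n)\cdot\QQ$. On the $\sigma$-field generated by $\bz_0,\dots,\bz_i$ and $Y_{[0,t]}$, the density of $\PP^*$ is $\ell_t(\bz_i)$.

\begin{lemma}\label{lem:plant}
For a step law, all $i\le n$, all $t\le T$ and every test function $f$:
\begin{enumerate}
\item[(a)] $\E^*\|\rho_{t,p}(\bz_i)-\Gamma_t^p(\zeta_{i,p})\|_1\le CN^{-1/2}$ for every $p$;
\item[(b)] $\frac1N\sum_pf\big(p/N,Y^p,(\Gamma_s^p(\zeta_{j(s),p}))_{s\in\TT}\big)\to\mu^\pi(f)$ in $\PP^*$-probability;
\item[(c)] $\frac1N\log\ell_t(\bz_i)\to J_i(t)$ in $\PP^*$-probability.
\end{enumerate}
\end{lemma}

\begin{proof}
The mean of $\bz_i$ is $\rho_0^{\otimes N}$, so Lemma~\ref{lem:cav} applies with $\chi=0$. The $p$-th marginal of $\bL_t^{\{p\}}\bz_i$ is a positive multiple of $\Lambda_t^p\zeta_{i,p}$. With \eqref{eq:norm}, this proves (a).

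Let $\Xi_p=((\zeta_{i,p})_{i\le n},Y^p)$. Apply Lemma~\ref{lem:cav} to $\bz_n$ with $S=\{p,q\}$, take the trace, and integrate out the other particles. The $\PP^*$-law of $(\Xi_p,\Xi_q)$ is then within $CN^{-1/2}$, in total variation, of the product law with density $\tr(\Lambda_T^p\zeta_{n,p})\tr(\Lambda_T^q\zeta_{n,q})$. For uniformly bounded functions $\phi_p$, a second moment computation gives
\begin{equation}\label{eq:lln}
\frac1N\sum_p\Big(\phi_p(\Xi_p)-\EQ\big[\tr(\Lambda_T^p\zeta_{n,p})\phi_p(\Xi_p)\big]\Big)\longrightarrow0\quad\text{in }L^2(\PP^*).
\end{equation}
Resampling $U$ uniformly within its interval $I_p$ moves it by at most $1/N$. The resulting laws of $(U,\zeta)$ therefore converge to the original one, and Lemma~\ref{lem:cont} identifies the limit of the expectations in \eqref{eq:lln}. This proves (b).

For (c), apply \eqref{eq:log} conditionally on $\bz_i$. The stochastic integral has variance at most $CN$. By (a),
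\[
\frac1N\log\ell_t(\bz_i)=\frac\eta{2N}\sum_p\int_0^t\big(\tr K\Gamma_s^p(\zeta_{i,p})\big)^2\dd s+o(1)\quad\text{in }L^1(\PP^*).
\]
We conclude with \eqref{eq:lln} and Lemma~\ref{lem:cont}, as for (b).
\end{proof}

\subsection{Code states}

Given a step law, put $M_i=\lceil e^{N\cI_i(\tau_i)}\rceil$. Consider the rooted tree of depth $n$ in which each vertex of depth $i-1$ has $M_i$ children. Attach a random product state $\bz^v$ to each vertex $v$ as follows. The root carries $\rho_0^{\otimes N}$. Given the states at depths less than $i$, those at depth $i$ are independent. Each has the conditional law of $\bz_i$ given that $\bz_0,\dots,\bz_{i-1}$ are the states of its ancestors. Define
\[
\brho^{[i]}=\frac1{M_1\cdots M_i}\sum_{v\text{ of depth }i}\bz^v .
\]
The \emph{code state} is $\brho^{[n]}$.

\begin{proposition}\label{prop:code}
Let $\pi$ be a step law for which every $\cI_i$ is strictly increasing. If the particles start from $\brho^{[n]}$, then $\hat\mu_N\to\mu^\pi$ in probability. Moreover, for every $k$,
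\begin{equation}\label{eq:marg}
\E\max_{|S|\le k}\big\|\brho^{[n]}|_S-\rho_0^{\otimes S}\big\|_1\le\big(d^{k/2}+\sqrt{2N}\big)e^{-N\cI_1(\tau_1)/2}.
\end{equation}
\end{proposition}

\begin{proof}
Choose a uniform leaf $\mathbf v$, and denote the states on its path by $\bz_0,\dots,\bz_n$. They have the law described before Lemma~\ref{lem:plant}. Extend $\PP^*=\ell_T(\bz_n)\cdot\QQ$ to this larger space. Averaging over $\mathbf v$ shows that, under $\PP^*$, the tree and the records have the physical law for the initial state $\brho^{[n]}$.

Fix $t\in\TT$ and $p$, and write $j=j(t)$, $F=F_{t,p}$ and $\ell=\ell_t$. All estimates below are uniform in $p$. The proof has four steps.

\begin{enumerate}
\item \textit{Layers above $j$ are invisible.}
Let $i>j$, so that $t<\tau_i$, and choose $b$ with $\cI_i(t)<b<\cI_i(\tau_i)$. Fix a vertex $v$ of depth $i-1$. Under $\QQ$, condition on $Y$ and on the states along the path to $v$. The matrices $F\bz^{v'}$, for $v'$ a child of $v$, are then i.i.d.\ and positive, with mean $F\bz^v$.

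Split each of them according to whether $\ell(\bz^{v'})\le e^{Nb}\ell(\bz^v)$. Since $\|F\bz^{v'}\|_2\le\ell(\bz^{v'})$, the part where this inequality holds has second moment at most $e^{Nb}\ell(\bz^v)^2$. The average of these parts thus deviates from its mean by at most $(de^{Nb}/M_i)^{1/2}\ell(\bz^v)$ in expected trace norm. The average of the remaining parts deviates by at most twice its expected trace. Removing the conditioning gives
\[
\EQ\Big\|\frac1{M_i}\sum_{v'}F\bz^{v'}-F\bz^v\Big\|_1\le\Big(\frac{de^{Nb}}{M_i}\Big)^{1/2}+2\,\PP^*\big(\ell(\bz_i)>e^{Nb}\ell(\bz_{i-1})\big).
\]
The right side tends to zero, by the choice of $b$ and Lemma~\ref{lem:plant}(c). Averaging over $v$ and summing over $i>j$, we get $\EQ\|F\brho^{[n]}-F\brho^{[j]}\|_1\to0$. By \eqref{eq:norm},
\[
\E^*\|\rho_{t,p}(\brho^{[n]})-\rho_{t,p}(\brho^{[j]})\|_1\to0 .
\]

\item \textit{Layers up to $j$ are decoded.}
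Let $X=\sum_v\ell(\bz^v)/\ell(\bz_j)$, where the sum runs over the vertices of depth $j$ that are not on the path to $\mathbf v$. By \eqref{eq:norm},
\[
\|\rho_{t,p}(\brho^{[j]})-\rho_{t,p}(\bz_j)\|_1\le2\min(1,X).
\]
Let $\mathcal G$ be generated by $\mathbf v$, $\bz_0,\dots,\bz_n$ and $Y$. The density of $\PP^*$ is $\mathcal G$-measurable, so the conditional law of the tree given $\mathcal G$ is the same as under $\QQ$. If the last common ancestor of $v$ and $\mathbf v$ has depth $i-1$, then $\bz^v$ has conditional mean $\bz_{i-1}$. There are at most $M_i\cdots M_j$ such vertices of depth $j$. Since $\ell$ is linear,
\[
\E^*[X\mid\mathcal G]\le\sum_{i=1}^jM_i\cdots M_j\,\frac{\ell(\bz_{i-1})}{\ell(\bz_j)} .
\]
By Lemma~\ref{lem:plant}(c), the logarithm of the $i$-th term, divided by $N$, converges in probability to $\sum_{l=i}^j(\cI_l(\tau_l)-\cI_l(t))$. This is negative because $\tau_l<t$. Jensen's inequality gives $\E^*\min(1,X)\to0$.

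\item \textit{Identification of the limit.}
Steps 1 and 2 and Lemma~\ref{lem:plant}(a) give
\[
\max_p\E^*\|\rho_{t,p}(\brho^{[n]})-\Gamma_t^p(\zeta_{j(t),p})\|_1\to0\qquad(t\in\TT).
\]
With Lemma~\ref{lem:plant}(b), we obtain $\hat\mu_N(f)\to\mu^\pi(f)$ in probability for every test function. Hence $\hat\mu_N\to\mu^\pi$ in probability.

\item \textit{Initial marginals.}
Grouping the leaves by their ancestor of depth one writes $\brho^{[n]}$ as an average of $M_1$ i.i.d.\ states with mean $\rho_0^{\otimes N}$. Let $R_S=\|\brho^{[n]}|_S-\rho_0^{\otimes S}\|_1$. A second moment bound in Hilbert--Schmidt norm gives $\E R_S\le d^{|S|/2}M_1^{-1/2}$. Changing one of the $M_1$ states changes $R_S$ by at most $2/M_1$. By the bounded differences inequality \cite[Section 6.1]{BLM}, $R_S-\E R_S$ is sub-Gaussian with variance factor $1/M_1$. The expected maximum of at most $2^N$ such variables is at most $(2N/M_1)^{1/2}$. This proves \eqref{eq:marg}.\qedhere
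\end{enumerate}
\end{proof}

Code states are mixed. The next proposition, proved in Appendix~\ref{app:pure}, replaces them by wave functions.

\begin{proposition}\label{prop:pure}
In the setting of Proposition~\ref{prop:code}, suppose also that $\zeta_n\ge\lambda\one$ almost surely, for some $\lambda>0$. Let $g$ be an independent standard complex Gaussian vector in $\HH^{\otimes N}$, and put
\[
\Phi=(\brho^{[n]})^{1/2}g,\qquad\Psi=\Phi/\|\Phi\|.
\]
If the particles start from $\Psi\Psi^\dagger$, then $\hat\mu_N\to\mu^\pi$ in probability. Moreover, there is $\theta_0(d,\lambda)>0$ such that $\Psi\Psi^\dagger$ is $\rho_0$-chaotic of order $\theta N$ with probability tending to one, provided that $0<\theta\le\theta_0$ and $(2+\log d)\theta<\cI_1(\tau_1)$.
\end{proposition}

\subsection{General side information}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $\rho_*=\rho_0$ if $\rho_0$ is invertible, and $\rho_*=\one/d$ otherwise. Take $\epsilon\in(0,1)$ and times $t_1<\dots<t_n=T$ in $\TT$. Set $t_0=0$ and $\sigma_0=\rho_0$, and choose $\tau_i\in(t_{i-1},t_i)\setminus\TT$. Independently of $(U,\sigma)$, let $\nu_1,\dots,\nu_n$ be i.i.d.\ and uniform on a centered ball of traceless Hermitian matrices. Choose the ball so small that $\rho_*+\nu_1+\dots+\nu_i\ge\rho_*/2$ for all $i$. Define
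\[
\zeta_i=(1-\epsilon)\sigma_{t_i}+\epsilon(\rho_*+\nu_1+\dots+\nu_i),\qquad0\le i\le n .
\]
This is a step law with mean $(1-\epsilon)\rho_0+\epsilon\rho_*$. It satisfies the hypothesis of Lemma~\ref{lem:strict} for every $i$, and $\zeta_n\ge\epsilon\rho_*/2$. So Proposition~\ref{prop:pure} applies, with this mean in place of $\rho_0$. The particle dynamics does not involve $\rho_0$ and is unchanged.

Let the finite sets of times increase to $\TT$ and let $\epsilon=\epsilon_r\to0$. We obtain step laws $\pi_r\to\pi$ with means $\rho_0^r\to\rho_0$. By Lemma~\ref{lem:cont}, $\mu^{\pi_r}\to\mu^\pi$.

Let $\mathsf d$ be a bounded metric for weak convergence. Proposition~\ref{prop:pure} provides $\theta_r>0$ and increasing integers $N_r\ge r/\theta_r$ with the following property. For $N\ge N_r$, the wave function built from $\pi_r$ satisfies $\E\,\mathsf d(\hat\mu_N,\mu^{\pi_r})\le1/r$, and it is $\rho_0^r$-chaotic of order $\theta_rN$ with probability at least $1/2$. For $N_r\le N<N_{r+1}$, use this wave function conditioned on being chaotic of that order. Conditioning at most doubles the expectation, so $\E\,\mathsf d(\hat\mu_N,\mu^\pi)\to0$.

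If $\rho_0$ is invertible, then $\rho_0^r=\rho_0$. We can also choose $N_r$ so that $k_N\le\theta_rN$ for $N\ge N_r$, which gives (i). In general, every marginal on $k\le r$ particles is within $e^{-r}+2k\epsilon_r$ of $\rho_0^{\otimes k}$. The order relative to $\rho_0$ therefore tends to infinity.

If $\sigma$ is independent of $U$, the sequences $(\zeta_{i,p})_i$ are i.i.d.\ in $p$. The laws of the code state and of $g$ are then permutation invariant, and so is the event on which we conditioned. This gives (ii). For deterministic states, choose for each $N$ a realization for which the conditional expectation of $\mathsf d(\hat\mu_N,\mu^\pi)$ is at most its mean.
\end{proof}

\section{Propagation of chaos: Sharp conditions}\label{sec:chaos}

\subsection{A dichotomy}

\begin{theorem}[Dichotomy]\label{thm:dich}
\leavevmode
\begin{enumerate}
\item[(i)] If $\rho_0$ is pure or $K$ is a scalar, then every initial state $\brho$ satisfies
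\[
\sup_{t\le T}e_N(t)\le C\sqrt{\chi(\brho)+1/N}.
\]
\item[(ii)] Otherwise, there are pure initial states, $\rho_0$-chaotic of order tending to infinity, such that $\liminf_Ne_N(t)>0$ for every $t\in\TT$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), use \eqref{eq:cav2} with $c=\tr\varsigma_t^p$. If $\rho_0$ is pure, then $\|\sigma-\rho_0\|_1\le2(1-\tr\rho_0\sigma)^{1/2}$ for every $\sigma\in\cS$. Jensen's inequality and the martingale property give
\[
\EQ\|\varsigma_t^p-c\rho_0\|_1\le2\big(1-\tr(\rho_0\,\brho|_{\{p\}})\big)^{1/2}\le2\|\brho|_{\{p\}}-\rho_0\|_1^{1/2}.
\]
If $K=\kappa\one$, then $\dd\varsigma_t^p=\sqrt\eta\,\kappa\,\varsigma_t^p\sum_{q\ne p}\dd Y_t^q$. Hence $\varsigma_t^p=c\,\brho|_{\{p\}}$, and the same expectation equals $\|\brho|_{\{p\}}-\rho_0\|_1$. In both cases, averaging over $p$ proves (i).

For (ii), write $\rho_0$ as the mean of a random pure state $\sigma$ independent of $U$, and take $\sigma_t=\sigma$ for all $t\in\TT$. Apply Theorem~\ref{thm:real} and Lemma~\ref{lem:gap}.
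\end{proof}

\subsection{Time of validity}

For invertible $\rho_0$ and non-scalar $K$, Theorem~\ref{thm:real}(i) shows that chaos of order $o(N)$ excludes no limit at all. Chaos of linear order does, for a limited time.

\begin{theorem}[Time of validity]\label{thm:time}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\rho_0\in\cS$, and let the initial state be $\rho_0$-chaotic of order $k$. For $t\le T$ with $11\|A\|t\le1$,
\[
e_N(t)\le C\Big(N^{-1/2}+\exp\big(60\|L\|^2Nt-k\big)\Big).
\]
In particular, if $k=\theta N$ and also $60\|L\|^2t<\theta$, then $e_N(t)\to0$.
\item[(ii)] Suppose that $\rho_0$ is invertible and $K$ is not a scalar. There are $c_1,C_1,\theta_1>0$, depending on the model, on $\rho_0$ and on $T$, with the following property. For every $\theta\in(0,\theta_1]$ there are pure initial states, $\rho_0$-chaotic of order $\theta N$ for large $N$, such that
\[
\liminf_Ne_N(t)\ge c_1\qquad\text{for all }t\in\TT\cap[C_1\theta,T].
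\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Delta=\brho-\rho_0^{\otimes N}$. Treating the cases $|S|\le k$ and $|S|>k$ separately gives
\begin{equation}\label{eq:Delta}
\|\Delta|_S\|_1\le2e^{|S|-k}\qquad\text{for all }S .
\end{equation}
Let $P_s=\EQ\bL_s$ be the $N$-particle Lindblad semigroup, and let $B$ act on $\HH$ with $\|B\|\le1$. Iterating $\bL_t=P_t+\sum_q\int_0^tP_{t-s}\mathcal R_q\bL_s\dd Y^q_s$ gives the Wiener chaos expansion of $\bL_t$. By the It\^o isometry,
\begin{equation}\label{eq:wiener}
\EQ|\tr(B_p\bL_t\Delta)|^2=\sum_{n\ge0}\ \sum_{q_1,\dots,q_n}\int_{0<s_1<\dots<s_n<t}|\tr(O_{q,s}\Delta)|^2\,\dd s,
\end{equation}
where
\[
O_{q,s}=P^*_{s_1}\mathcal R_{q_1}^*P^*_{s_2-s_1}\cdots\mathcal R_{q_n}^*P^*_{t-s_n}B_p .
\]

Expand each $P^*$ in a Dyson series around the semigroup without interaction. That semigroup contracts the operator norm and does not enlarge supports. Each $\mathcal R_q^*$ has norm at most $2\|L\|$ and adds at most one site to the support. Applied to an operator supported on $r$ sites, the commutator with the interaction produces at most $rN$ terms. Each term has at most one more site, and its norm is multiplied by at most $2\|A\|/N$.

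Consider the terms with $m$ interactions in total. Before the $l$-th interaction is applied, the support has at most $n+l$ sites. The interaction times range over a simplex of volume $t^m/m!$. So these terms are supported on at most $n+m+1$ sites each, and their norms add up to at most
\[
(2\|L\|)^n(2\|A\|t)^m\binom{n+m}m .
\]
Since $x:=2e\|A\|t\le1/2$ and $\sum_m\binom{n+m}mx^m=(1-x)^{-n-1}$, inequality \eqref{eq:Delta} gives
\[
|\tr(O_{q,s}\Delta)|\le2e^{n+1-k}(2\|L\|)^n2^{n+1}=4e^{1-k}(4e\|L\|)^n .
\]
Thus \eqref{eq:wiener} is at most $16e^{2-2k}\exp(16e^2\|L\|^2Nt)$. We sum over the matrix units $B$ and use $8e^2<60$ to get
\[
\EQ\|F_{t,p}\Delta\|_1\le C\exp(60\|L\|^2Nt-k).
\]
By Lemma~\ref{lem:cav}, $F_{t,p}\rho_0^{\otimes N}$ is within $CN^{-1/2}$ of a positive multiple of $\Lambda_t^p\rho_0$ in expected trace norm. Now \eqref{eq:norm} proves (i).

(ii) Take one step, $\zeta_1=\rho_0+\nu$, where $\nu$ is independent of $U$ and uniform on a centered ball of traceless Hermitian matrices, so small that $\zeta_1\ge\rho_0/2$. This choice does not depend on $\theta$. By Lemma~\ref{lem:strict}, $\cI_1(\tau)\ge c_0\tau$ for some $c_0>0$. Put $C_1=2(2+\log d)/c_0$, and take $\theta_1\le\theta_0$ with $C_1\theta_1<T$.

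Choose $\tau_1\in(C_1\theta/2,C_1\theta)\setminus\TT$. Then $\cI_1(\tau_1)>(2+\log d)\theta$. By Proposition~\ref{prop:pure}, and a choice of realizations as in the proof of Theorem~\ref{thm:real}, there are pure states of order $\theta N$ with $\mu_N\to\mu^\pi$. Lemma~\ref{lem:gap} gives the claim with
\[
c_1=\tfrac12\min_{t\in[0,T]}\E^\pi\|\Gamma_t^{h_U}(\zeta_1)-\Gamma_t^{h_U}(\rho_0)\|_2^2 .
\]
The function being minimized is continuous and positive, and it does not depend on $\tau_1$.
\end{proof}

\section{Application}\label{sec:app}

We return to the qubit model of \cite[Section 6.1]{AACG}, without control:
\[
d=2,\quad\tilde H=0,\quad L=\sigma_z,\quad A=\sigma_z\otimes\sigma_z,\quad\eta=1,\quad\rho_0=\tfrac12\one .
\]
The graphon there is $w(u,v)=uv$, but it plays no role below. Let $\rho_\pm$ be the eigenprojections of the Pauli matrix $\sigma_z$. Since $\Lambda_t^{h_u}\rho_\pm=e^{\pm2Y_t-2t}\rho_\pm$, the graphon filter satisfies $\tr(\sigma_z\gamma_t)=\tanh(2Y_t)$. It reaches an eigenstate only as $t\to\infty$.

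\subsection{State reduction at a prescribed time}

Take one step $\zeta_1=\rho_X$ at time $\tau$, where $X$ is a uniform sign independent of $U$. Under $\PP^\pi$, the process $Y_t-2Xt$ is a Wiener process. By \eqref{eq:I}, $\cI_1'(t)=2\E^\pi(X-\tanh2Y_t)^2>0$, so Proposition~\ref{prop:code} applies. The limit is
\[
\tr(\sigma_z\gamma_t^\sigma)=\begin{cases}\tanh(2Y_t),&t<\tau,\\ X,&t>\tau.\end{cases}
\]
The population follows the graphon system until time $\tau$, and then collapses all at once.

Let $\mathcal N$ be a standard normal variable. By \eqref{eq:log}, $\cI_1(t)$ is the $\PP^\pi$-mean of $\log(e^{2XY_t}/\cosh2Y_t)$. Using $\log(1+x)\le\sqrt x$, we get
\begin{equation}\label{eq:cap}
\cI_1(t)=\log2-\E\log\big(1+e^{-8t-4\sqrt t\,\mathcal N}\big)\ge\log2-e^{-2t}.
\end{equation}

\subsection{Marginals of almost full size}

For $\theta\in(0,1)$, consider the sequences of initial states, pure or mixed, such that
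\begin{equation}\label{eq:theta}
\max_{|S|\le\theta N}\big\|\brho^N|_S-\rho_0^{\otimes S}\big\|_1\longrightarrow0 .
\end{equation}
Let $t_c(\theta)$ be the infimum of the times $t>0$ at which $e_N(t)\not\to0$ for some such sequence. The horizon $T$ is arbitrary here.

\begin{proposition}\label{prop:ising}
In this model, let $\kappa(t)=\mathrm{Prob}(|\mathcal N|\le2\sqrt t)$. Then
\[
\kappa^{-1}(\theta)\le t_c(\theta)\le\frac12\log\frac1{(1-\theta)\log2}.
\]
In particular, $t_c(\theta)\sim\frac12\log\frac1{1-\theta}$ as $\theta\to1$.
\end{proposition}

\begin{proof}
Let $t>\tau$, with $\tau$ larger than the stated upper bound, and take $T=t$ and $\TT=\{t\}$. By \eqref{eq:cap}, $\cI_1(\tau)>\theta\log2$. By Proposition~\ref{prop:code} and Markov's inequality, some realizations of the code states satisfy both \eqref{eq:theta} and $\mu_N\to\mu^\pi$. Lemma~\ref{lem:gap} gives $e_N(t)\not\to0$. This proves the upper bound.

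Now let $\kappa=\kappa(t)<\theta$, assume \eqref{eq:theta}, and put $\Delta=\brho^N-\rho_0^{\otimes N}$. The Hamiltonians and the measurement operators are all diagonal. Hence, for $S=\{p\}$,
\[
(\bL_t')^*\one=\bigotimes_{q\ne p}E^q,\qquad E^q=\exp(2\sigma_zY_t^q-2t).
\]
Write $E^q=\lambda_q\one+\tilde E^q$ with $\lambda_q=e^{-2|Y^q_t|-2t}$. Then $\tilde E^q\ge0$, $\EQ\lambda_q=1-\kappa$ and $\EQ\tilde E^q=\kappa\one$. With $c=\prod_{q\ne p}\tr(E^q\rho_0)$, we have
\[
\varsigma_t^p-c\rho_0=\Big(\big(\one\otimes\textstyle\bigotimes_{q\ne p}E^q\big)\Delta\Big)\Big|_{\{p\}} .
\]
Expand the product, and let $R$ be the set of sites at which $\tilde E^q$ is chosen. Splitting $\Delta|_{R\cup\{p\}}$ into positive and negative parts gives
\[
\EQ\|\varsigma_t^p-c\rho_0\|_1\le\sum_{R\not\ni p}\kappa^{|R|}(1-\kappa)^{N-1-|R|}\,\big\|\Delta|_{R\cup\{p\}}\big\|_1 .
\]
This tends to zero uniformly in $p$, by \eqref{eq:theta} and the law of large numbers. So $e_N(t)\to0$ by \eqref{eq:cav2}, which proves the lower bound. The equivalence follows from $\log(1-\kappa(t))\sim-2t$ as $t\to\infty$.
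\end{proof}

\section{Conclusion and perspectives}\label{sec:conc}

For finite-dimensional particles without feedback, and a non-scalar measured quadrature, the limits obtained from chaotic initial states are exactly the graphon filters with side information. When $\rho_0$ is mixed, the system \eqref{eq:graphon} is only one of them. Selecting it requires a further hypothesis, such as those of \cite{Guo} on the complete graph or, for a limited time, chaos of linear order.

Several questions are not settled here. We have not treated infinite-dimensional particles, or convergence of the conditional states in a path topology. For general interactions, Theorem~\ref{thm:time}(i) needs exponentially accurate marginals, and we do not know whether \eqref{eq:theta} suffices, as it does for the Ising model. Our states come from random codes, and we make no claim that they can be prepared efficiently. Finally, a feedback law based on $\rho_{t,p}$ would let side information act on the mean field, and the limits of such controlled systems remain to be described.

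\appendix

\section{From mixed to pure initial states}\label{app:pure}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
Write $\brho=\brho^{[n]}$, and let $\E_g$ denote expectation over $g$. For every operator $O$,
\begin{equation}\label{eq:gauss}
\E_g\big|\langle\Phi,O\Phi\rangle-\tr(O\brho)\big|^2=\|\brho^{1/2}O\brho^{1/2}\|_2^2\le\|\brho\|\,\|O\|^2 .
\end{equation}
Each factor of each leaf state has norm at most $1-\lambda$, so $\|\brho\|\le(1-\lambda)^N$. In particular,
\begin{equation}\label{eq:unit}
\E_g\|\Psi\Psi^\dagger-\Phi\Phi^\dagger\|_1=\E_g\big|\|\Phi\|^2-1\big|\le(1-\lambda)^{N/2}.
\end{equation}

\begin{enumerate}
\item \textit{Initial marginals.}
Apply \eqref{eq:gauss} to the $d^{2|S|}$ matrix units on $S$. This gives
\[
\E_g\|(\Phi\Phi^\dagger-\brho)|_S\|_1\le d^{3|S|/2}(1-\lambda)^{N/2}.
\]
There are at most $(e/\theta)^{\theta N}$ sets with $|S|\le\theta N$. If $\theta\le\theta_0(d,\lambda)$ with $\theta_0$ small enough, the sum of these bounds and of \eqref{eq:unit} is $o(e^{-\theta N})$. If $(2+\log d)\theta<\cI_1(\tau_1)$, so is the right side of \eqref{eq:marg} with $k=\theta N$. Markov's inequality proves the claim on the order.

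\item \textit{A purity estimate.}
Let $\mathbf E_t=\bL_t^*\one$. We claim that
\begin{equation}\label{eq:purity}
\EQ\|\brho^{1/2}\mathbf E_t\brho^{1/2}\|_2\longrightarrow0 .
\end{equation}
The norm equals $\|\mathbf E_t^{1/2}\brho\,\mathbf E_t^{1/2}\|_2$, which is convex in $\brho$. It is therefore enough to prove \eqref{eq:purity} with $\bz_n$ in place of $\brho$.

Purify $\bz_n$ as $\Omega=\sum_x\bz_n^{1/2}e_x\otimes e_x$, where $(e_x)$ is an orthonormal basis of $\HH^{\otimes N}$. The ancilla marginal of $\bL_t(\Omega\Omega^\dagger)$ is the transpose of $\bz_n^{1/2}\mathbf E_t\bz_n^{1/2}$. Take a set $S$ of $r$ particles. By Lemma~\ref{lem:cav}, replacing $\bL_t$ by $\bL_t^S$ changes this matrix by at most $CrN^{-1/2}$ in expected trace norm. After the replacement, the matrix is a tensor product of factors that are independent given $\bz_n$. There is one factor for each $p\in S$, and one more, which is positive with mean trace one. Hence
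\[
\EQ\|\bz_n^{1/2}\mathbf E_t\bz_n^{1/2}\|_2\le CrN^{-1/2}+\beta^r,\qquad
\beta=\max_{h\in\cK,\ \sigma\in\cS,\ \sigma\ge\lambda\one}\EQ\big\|\sigma^{1/2}\big((\Lambda_t^h)^*\one\big)\sigma^{1/2}\big\|_2 .
\]
The matrix in the definition of $\beta$ has mean trace one. It is positive definite, because $\tr\Lambda_t^h\rho>0$ for every state $\rho$. Since $d\ge2$, its Hilbert--Schmidt norm is strictly less than its trace. The expectation is continuous in $(h,\sigma)$ by \eqref{eq:lip}, so $\beta<1$ by compactness. Letting $N\to\infty$ and then $r\to\infty$ proves \eqref{eq:purity}.

\item \textit{Comparison of the filters.}
Let $B$ be Hermitian on $\HH$ with $\|B\|\le1$, and put
\[
O'=\brho^{1/2}(\bL_t^*B_p)\brho^{1/2},\qquad E'=\brho^{1/2}\mathbf E_t\brho^{1/2}.
\]
Positivity of $\bL_t^*$ gives $E'\pm O'\ge0$. Hence $\tr((E'+O')(E'-O'))\ge0$, that is, $\|O'\|_2\le\|E'\|_2$. Apply the identity in \eqref{eq:gauss} to $O=\bL_t^*B_p$, for $B$ in a basis. With \eqref{eq:unit} and \eqref{eq:purity}, we obtain
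\[
\max_p\EQ\|F_{t,p}(\Psi\Psi^\dagger)-F_{t,p}\brho\|_1\longrightarrow0\qquad(t\le T).
\]
Taking the trace at $t=T$ shows that the total variation distance between $\ell_T(\Psi\Psi^\dagger)\cdot\QQ$ and $\ell_T(\brho)\cdot\QQ$ tends to zero. By \eqref{eq:norm}, the expected distance between $\rho_{t,p}(\Psi\Psi^\dagger)$ and $\rho_{t,p}(\brho)$ also tends to zero, uniformly in $p$. The convergence of $\hat\mu_N$ now follows from Proposition~\ref{prop:code}.\qedhere
\end{enumerate}
\end{proof}

\end{document}
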